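# Passive Recovery of Sorted Gradient Entries From Shuffled Sign Sums in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the federated learning scheme DPBFL, the global model depends on the workers only through noisy sums of signs. We ask what the sequence of global models says about the individual summands. Assume a constant step size, a common initial model, a penalty $\lambda$ that exceeds twice the gradient entries by a fixed margin, and gradients that are nearly constant during the observed rounds. We show that a purely passive observer recovers, in each of the $d$ coordinates, the sorted list of the gradient entries of all $n$ honest workers. Accuracy $O(\eta\lambda)$ takes $O(n\log(d/\eta)/\eta)$ rounds, for every small $\eta$ down to order $(\gamma n)^{-1/2}$, where $\gamma\le1/2$ is the randomization probability. For fixed $\gamma$ this is optimal. Byzantine workers who cannot see the current round's noise shift the recovered ranks by at most their number. If the sign is dithered, the same task for linear losses at accuracy $\Theta(n^{-1/2})\lambda$ takes $\exp(\Omega(\sqrt n\log n))$ rounds, although the per-round privacy guarantee is unchanged. The results are asymptotic, with large constants.

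**Index Terms**—Federated learning, shuffle model, Byzantine-robust, gradient disaggregation

## 1 Introduction

Private federated learning usually protects a worker in two ways. Noise limits what any single round discloses, and aggregation mixes the worker's message with many others. Over a long run the first protection weakens by composition. The second is commonly expected to last, because repeated noisy measurements of a fixed sum reveal only that sum.

DPBFL, due to Ma *et al.* [1], combines both protections with the Byzantine-robust method RSA [2]. A worker keeps its local model secret and reports, after randomized response, on which side of it the global model lies. The reports are shuffled and added. An outsider therefore sees one noisy number per coordinate and round, always contributed by the same workers. Can this outsider learn anything about the gradients beyond their sum?

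We show that it can. All workers compare themselves with the same global model, and their local models line up in the order of their gradient entries. A sign sum is thus close to a count of the entries above a threshold. The observer can compute that threshold, and the scheme's own oscillation carries it across the whole range. The privacy noise assists the argument, since it keeps the global model away from the places where the order is unreliable.

Our results concern runs with a constant step size, a common initial model, a sufficiently large penalty and slowly varying gradients (Assumptions 1 and 2). They are the following.

- We construct a passive attack that recovers the sorted gradient entries in every coordinate, at any small resolution $\eta\gtrsim(\gamma n)^{-1/2}$. It tolerates minibatch noise at a coarser resolution, and unknown Byzantine messages at the price of a rank error (Theorem 1). Without Byzantine workers, an entry that is well separated from the others is recovered far more accurately (Theorem 2).
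- We prove that $\Theta(n\log(d/\eta)/\eta)$ rounds is the exact order for fixed $\gamma$. Knowing the gradients of all workers but one saves at most the logarithm in the worst case (Theorem 3).
- We trace the leak to the deterministic sign. For linear losses, a dithered variant with the same shuffle protocol raises the cost at resolution $\Theta(n^{-1/2})$ from polynomial to $\exp(\Omega(\sqrt n\log n))$ (Theorem 4).

The attack does not attach names to entries or match entries across coordinates. It also does not contradict the single-sum privacy theorem of [1].

### 1.1 Related Work

Zhu and Ling [3] give another private version of RSA. Like [1], they analyze privacy one round at a time. RSA has also been combined with secure aggregation [4].

Known attacks on aggregated updates draw on resources that our observer lacks. Lam *et al.* [5] and So *et al.* [6] exploit changes in the set of participants. Pasquini *et al.* [7] and Boenisch *et al.* [8] use a server that deviates from the protocol. The passive attacks in [9], [10] recover training samples from the structure of particular architectures. For plain gradient averaging with i.i.d. data, Elkordy *et al.* [11] bound the leakage per round by $O(1/n)$ under distributional assumptions.

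Closest to our work, Joo *et al.* [12] observe experimentally that the vote margin of signSGD reveals how many users hold each class. That margin is a count at the single threshold zero. We obtain counts at all thresholds, through privacy noise, with matching bounds on the number of rounds. We know of no earlier result of this kind for a passive observer under full participation.

Several ingredients are classical. The running mean of a one-bit feedback quantizer tracks its input [13]. Graham and O'Bryant [14] study the recovery of slopes from combinations of Beatty sequences, a noiseless relative of our problem without feedback. Reconstruction from noisy counts goes back to Dinur and Nissim [15], whose attacker chooses its queries. Theorem 3 uses the blanket decomposition of Balle *et al.* [16]. Theorem 4 uses the Chebyshev pair of Diakonikolas, Kane and Stewart [17, Proposition 14]. Its variant combines a Huber penalty [18] with randomized signs [3], [19].

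### 1.2 Organization

Section 2 recalls DPBFL, and Section 3 fixes the assumptions and the observer. Section 4 describes the attack and states its guarantees. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The DPBFL Scheme

There are $n$ honest workers and $n_B$ Byzantine workers. In round $k$, honest worker $i$ computes

$$x_i^k=\mathsf{sign}(\omega_0^k-\omega_i^k),\qquad \omega_i^{k+1}=\omega_i^k-\alpha\big(\nabla L(\omega_i^k,\xi_i^k)-\lambda x_i^k\big). \tag{1}$$

It replaces each entry of $x_i^k$, independently with probability $\gamma$, by a uniform element of $\{-1,0,1\}$. The result $y_i^k$ goes to the shuffler. Byzantine workers send vectors $h_i^k\in\{-1,0,1\}^d$. The server broadcasts

$$\omega_0^{k+1}=\omega_0^k-\alpha\big(\nabla f_0(\omega_0^k)+\lambda z^k\big),\qquad z^k=\frac{\sum_i y_i^k+\sum_i h_i^k}{1-\gamma}. \tag{2}$$

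### 2.2 One Coordinate

Fix a coordinate. Let $v^k$ and $w_i^k$ be that coordinate of $\omega_0^k/(\alpha\lambda)$ and $\omega_i^k/(\alpha\lambda)$. Let $a_i^k$ be that coordinate of $\nabla L(\omega_i^k,\xi_i^k)/\lambda$. From now on $x_i^k,y_i^k,z^k$ also refer to this coordinate. Then

$$w_i^{k+1}=w_i^k+x_i^k-a_i^k,\qquad z^k=\sum_{i=1}^n x_i^k+\nu^k+g^k. \tag{3}$$

Here $\nu^k=\sum_i\big(y_i^k/(1-\gamma)-x_i^k\big)$ is centered noise. The Byzantine term satisfies $|g^k|\le n_B/(1-\gamma)$.

## 3 System Model and Security Model

### 3.1 System Model

The server and the honest workers follow (1) and (2), and everyone takes part in every round. Byzantine workers may know all data and all models. They choose their messages without seeing the honest randomizers' coins of the current round.

**Assumption 1.** *(Large penalty) The step size is constant, all initial models are equal, and $0<\gamma\le1/2$. All stochastic gradients satisfy $\|\nabla L\|_\infty\le A\lambda$, and $\|\nabla f_0(\omega_0^k)\|_\infty\le A_0\lambda n$. For some $\theta>0$,*

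$$2A+A_0+\frac{n_B}{(1-\gamma)n}\le1-2\theta. \tag{4}$$

As $A,A_0\to0$, condition (4) admits every Byzantine proportion below $1-\frac1{2-\gamma}$. This is the robustness threshold of [1].

The attack concerns a window of rounds $[K,K+2T)$. We write $J=[K+T,K+2T)$ for its second half.

**Assumption 2.** *(Slowly varying gradients) In each coordinate there are $a_1,\dots,a_n\in[-A,A]$ such that, for every $i$ and every interval $I$ in the window,*

$$\Big|\sum_{k\in I}(a_i^k-a_i)\Big|\le\eta|I|+B .$$

Gradients that stay within $\eta\lambda$ of fixed values satisfy this with $B=0$. The term $B$ accommodates minibatch noise (Proposition 1). When Assumption 2 is a random event, our failure bounds apply to the event that it holds and the conclusion fails.

### 3.2 Security Model

The observer sees only the broadcasts $\omega_0^0,\omega_0^1,\dots$. It knows $\alpha,\lambda,\gamma,n,f_0$ and the constants in the assumptions, so it can read $z^k$ from (2). It sends nothing.

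**Definition 1.** *(Sorted recovery) Let $a_{(1)}\ge\dots\ge a_{(n)}$ be the sorted entries. An observer achieves $\eta$-recovery if, in every coordinate, it outputs numbers with $|\hat a_r-a_{(r)}|<3\eta$ for all $r$.*

In general, no more can be asked for. If the losses are linear and $n_B=0$, a worker's signs in one coordinate are determined by its entry there and by the broadcasts. The law of the broadcasts then depends on the gradients only through the $d$ sorted lists.

## 4 Our Construction

Let $\beta\in(0,1)$ be a failure probability, and put

$$\kappa=2+B,\qquad R=\frac{163\,n}{\theta^2},\qquad Q=\Big\lceil16\gamma n\ln\frac{3d}{\eta\beta}\Big\rceil .$$

Throughout this section the resolution satisfies

$$\frac{32\kappa}{\sqrt{\gamma n}}\le\eta\le\frac{\theta}{10}. \tag{5}$$

### 4.1 Probes

A *probe* is an imaginary worker with a constant gradient entry $t$. The observer computes its path from the broadcasts:

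$$u_t^0=v^0,\qquad s_t^k=\mathsf{sign}(v^k-u_t^k),\qquad u_t^{k+1}=u_t^k+s_t^k-t. \tag{6}$$

A larger entry pulls a model further down. Call round $k$ *bracketed* for $t$ if $u_{t+\eta}^k\le v^k\le u_t^k$. Call it *clean* for $t$ if

$$u_{t+\eta}^k+\kappa\le v^k\le u_t^k-\kappa. \tag{7}$$

Three facts drive the attack.

1. Two neighboring probes drift apart at speed $\eta$ except in bracketed rounds, yet their distance stays bounded. Hence a fraction of about $\eta/2$ or more of the rounds is bracketed, for every $t$.
2. The noise rarely places $v^k$ within $\kappa$ of a probe, so many bracketed rounds are clean.
3. In a clean round, workers with entries well above $t$ have sign $+1$, and those well below $t$ have sign $-1$.

### 4.2 The Recovery Scheme

Let $\mathcal G=\eta\mathbb Z\cap[-A-9\eta,A+9\eta]$. By (4) and (5), $|\mathcal G|\le2A/\eta+19\le1/\eta$, and every probe used below has $|t|\le A+\theta$.

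**Algorithm 1.** Sorted Recovery in One Coordinate

1. For each $t\in\mathcal G$, compute the probes $t$ and $t+\eta$ by (6).
2. For each $t\in\mathcal G$, let $\bar z_t$ be the mean of $z^k$ over the first $Q$ rounds of $J$ that are clean for $t$. Fail if there are fewer than $Q$.
3. Let $\hat N(t)$ be the integer nearest to $(n+\bar z_t)/2$.
4. For each $r$, output $\hat a_r=\eta+\max\{t\in\mathcal G:\hat N(t)\ge r\}$ if this set is nonempty.

The cost is $O(1/\eta)$ operations per coordinate and round.

### 4.3 Security Analysis

Write $\beta_0=2d(K+2T)e^{-\theta^2n/8}$ and $q=\lceil n_B/(2(1-\gamma))\rceil$. Note that $q\le n_B$.

**Theorem 1.** *Suppose Assumptions 1 and 2 and (5) hold, and $T\ge8(R+Q)/\eta$. Except with probability $\beta+\beta_0$, in every coordinate and for all $q<r\le n-q$,*

$$a_{(r+q)}-3\eta<\hat a_r<a_{(r-q)}+3\eta .$$

*In particular, if $n_B=0$, Algorithm 1 achieves $\eta$-recovery.*

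For $n_B=0$ there is no rank error, so even the largest and smallest entries are exposed. The calibration in [1] has $\gamma n\approx42\log(2/\delta)/\epsilon^2$. With $B=0$, the finest resolution allowed by (5) is then of order $\epsilon/\sqrt{\log(1/\delta)}$. A smaller privacy budget thus makes the guaranteed resolution finer, while increasing $Q$.

Entries that stand apart can be measured well below that resolution.

**Theorem 2.** *Suppose Assumptions 1 and 2 and (5) hold, and $n_B=0$. Let $0<\tau\le\eta$, and suppose*

$$\eta\ge\frac{64}{\sqrt{\gamma n}}\ln\frac{dn^2}{\tau\beta},\qquad T\ge\frac{8R}\tau+\frac{64Q}{\tau^2}.$$

*The observer can compute numbers $\tilde a_r$ for which the following holds in every coordinate, except with probability $3\beta+\beta_0$. If $a_i$ has rank $r$ and is at distance at least $12\eta$ from all other entries, then*

$$\Big|\tilde a_r-\frac1T\sum_{k\in J}a_i^k\Big|\le\tau .$$

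The separation needed grows only logarithmically in $1/\tau$. The next statement shows that smooth losses, convex or not, satisfy Assumption 2 at any stage of training if the step size is small.

**Proposition 1.** *Suppose Assumption 1 holds and $n\ge4/\theta$. Let the gradient of each expected loss $F_i$ be $\Lambda$-Lipschitz in the $\ell_\infty$ norm. Let each entry of the gradient noise be conditionally centered and sub-Gaussian with variance proxy $(\varsigma\lambda)^2$. If $\alpha\Lambda(R+4T)\le\eta/2$, then, except with probability $\beta+\beta_0$, Assumption 2 holds with $a_i$ the entries of $\nabla F_i(\omega_0^K)/\lambda$ and*

$$B=\frac{\varsigma^2}{\eta}\ln\frac{4ndT}{\beta}.$$

With minibatches, (5) therefore allows resolutions down to order $(\gamma n)^{-1/2}+\varsigma(\gamma n)^{-1/4}$, up to a logarithmic factor.

## 5 Efficiency Analysis and Comparison

In this section the losses are linear with entries $|a_i|\le1/4$. We take $f_0=0$, $n_B=0$, $0<\gamma\le1/2$ and a common initial model. Assumptions 1 and 2 then hold with $\theta=1/4$ and $B=0$. The observer watches the first $M$ rounds and has unlimited computing power.

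### 5.1 Optimality

**Theorem 3.** *Let $(\gamma n)^{-1/2}\le\eta\le1/100$ and $m=\lfloor1/(12\eta)\rfloor$. If an observer of DPBFL achieves $\eta$-recovery with probability at least $2/3$ for all such losses, then*

$$M\ge\frac{\gamma^2n\ln(md)-36}{396\,\eta}.$$

*If it is also given the gradients of all workers but one, it still needs $M\ge(\gamma^2n-54)/(594\eta)$.*

Combining this with Theorem 1 for $K=0$ and $\beta=1/4$ gives the exact order.

**Corollary 1.** *Fix $\gamma$, and let $n\to\infty$ with $\ln d=o(n)$. For $64/\sqrt{\gamma n}\le\eta\le1/100$, the number of rounds needed for $\eta$-recovery in the setting of this section is $\Theta(n\ln(d/\eta)/\eta)$.*

### 5.2 Comparison With a Dithered Sign

Composition gives no useful privacy guarantee after this many rounds. One might therefore suspect that any scheme built on the same shuffle protocol leaks as quickly. The following variant shows otherwise.

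In the *dithered scheme*, worker $i$ clips $(v^k-w_i^k)/(n+1)$ to $[-1,1]$ and calls the result $c_i^k$. It updates $w_i^{k+1}=w_i^k+c_i^k-a_i^k$. It gives the randomizer an independent sign $x_i^k\in\{-1,1\}$ with mean $c_i^k$. Everything else is unchanged, including the privacy guarantee for each sum and the bound on a Byzantine worker's influence per round.

**Theorem 4.** *Let $d=1$, and let $m$ be a positive multiple of $4$ with $m\le\min\{n,1/(24\eta)\}$. If an observer of the dithered scheme achieves $\eta$-recovery with probability at least $2/3$ for all such losses, then*

$$M\ge\frac13\Big[\binom nm^{-1/2}+2e^{-n/32}\Big]^{-1}.$$

TABLE 1. Rounds Needed for $\eta$-Recovery (Linear Losses, $d=1$, Fixed $\gamma$)

| Scheme | Small constant $\eta$ | $\eta=64/\sqrt{\gamma n}$ |
|---|---|---|
| DPBFL | $\Theta(n)$ | $\Theta(n^{3/2}\log n)$ |
| Dithered scheme | $n^{\Omega(1/\eta)}$ | $\exp(\Omega(\sqrt n\log n))$ |

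Theorem 4 is a worst-case statement about sorted recovery. It does not improve the differential privacy guarantee, and we do not analyze the convergence of the variant.

## 6 Conclusion

Under a large penalty and slowly varying gradients, an honest run of DPBFL answers threshold queries about the workers' gradient entries. A passive observer can identify these queries and recover the sorted entries, at a rate that is optimal for fixed $\gamma$. Our constants are not optimized. Condition (5) needs $\gamma n>10^6$, so the theorems do not cover the experiments in [1]. It remains open whether passive recovery of the entire list at every inverse-polynomial resolution is possible in polynomially many rounds.

## Appendix

Let $\mathcal F_k$ contain everything determined before the honest randomizers act in round $k$, including that round's Byzantine messages. The quantities $v^k$, $x_i^k$ and $u_t^{k+1}$ are $\mathcal F_k$-measurable. Put $D=\sqrt{\gamma n}$ and $p=4/(3D)$.

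### A. Three Lemmas

**Lemma 1.** *(Noise) Let $\gamma\le1/2$ and $\gamma n\ge1$.*

*(a) For every $\mathcal F_k$-measurable interval of length $\ell$, the conditional probability that $v^{k+1}$ lies in it is at most $(\ell+1)p$.*

*(b) $\mathbb P[|\nu^k|>\theta n]\le2e^{-\theta^2n/8}$.*

*(c) Select at most $N$ rounds, where the selection of round $k$ is $\mathcal F_k$-measurable. For $0<x\le1$, the sum of $\nu^k$ over these rounds has absolute value at least $xN$ with probability at most $2e^{-x^2N/(16\gamma n)}$.*

*Proof.* (a) Condition on $\mathcal F_k$. Let $y,y'$ be independent copies of $y_i^k$, with characteristic function $\phi_i$. Since $\mathbb P[y=0]\in\{\gamma/3,\,1-2\gamma/3\}$, we have $\mathbb P[|y-y'|=1]\ge\gamma/2$. For $|\xi|\le\pi$ it follows that

$$|\phi_i(\xi)|^2=\mathbb E\cos\big(\xi(y-y')\big)\le1-\tfrac\gamma2(1-\cos\xi)\le e^{-\gamma\xi^2/\pi^2}.$$

By Fourier inversion, each value of $\sum_iy_i^k$ has probability at most

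$$\frac1{2\pi}\int_{\mathbb R} e^{-\gamma n\xi^2/(2\pi^2)}d\xi=\sqrt{\frac{\pi}{2\gamma n}}\le p .$$

Distinct values of this sum give values of $v^{k+1}$ at least $1$ apart.

(b) Apply Hoeffding's inequality to the terms $y_i^k/(1-\gamma)\in[-2,2]$.

(c) Freedman's inequality [20] states that a martingale $X$ started at $0$, with increments bounded by $c$ and total conditional variance at most $V$, satisfies $\mathbb P[|X|\ge s]\le2\exp(-s^2/(2V+2cs/3))$. Each summand of $\nu^k$ is bounded by $3$ and has variance at most $4\cdot5\gamma/3\le7\gamma$. Reveal the summands one at a time, and take $c=3$, $V=7\gamma nN$ and $s=xN$. ∎

Let $\mathcal E$ be the event that $|\nu^k|\le\theta n$ in all coordinates for all $k<K+2T$. By (b), it fails with probability at most $\beta_0$.

**Lemma 2.** *(Confinement) Suppose Assumption 1 holds and $n\ge4/\theta$, as (5) implies. On $\mathcal E$, for $k\le K+2T$, any two of the numbers $v^k$, $w_i^k$ and $u_t^k$ with $|t|\le A+\theta$ differ by at most $R$.*

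*Proof.* By (4), on $\mathcal E$ we have

$$v^{k+1}=v^k-\sum_ix_i^k-e^k,\qquad |e^k|\le(1-2A-\theta)n .$$

Write $w_0=v$, and let $\bar w^k$ be the mean of $w_0^k,\dots,w_n^k$. The signs cancel in this mean, so

$$|\bar w^{k+1}-\bar w^k|\le1-A-\theta. \tag{8}$$

Put $H=81n/\theta^2$. We prove $|v^k-\bar w^k|\le H$ by induction. It holds at time $0$. Suppose it holds up to time $k$.

Relative to $\bar w$, a worker or probe moves by its sign plus a term of size at most $1$, by (8). If it is more than $H$ from $\bar w$, its sign points towards $\bar w$, and its distance cannot grow. Otherwise its distance grows by at most $2$. All workers and probes therefore stay within $H+2$ of $\bar w$ up to time $k+1$.

For $l\le k$ set

$$V^l=\sum_{i=0}^n(w_i^l-\bar w^l)^2,\qquad S^l=\sum_{i=1}^n|w_i^l-v^l|,\qquad \Delta_i=w_i^{l+1}-w_i^l .$$

Using $|v^l-\bar w^l|\le S^l/(n+1)$ and (8), we obtain

$$\sum_{i=0}^n(w_i^l-\bar w^l)\Delta_i=\sum_{i=1}^n(w_i^l-v^l)\Delta_i+(v^l-\bar w^l)\sum_{i=0}^n\Delta_i\le-(1-A)S^l+(1-A-\theta)S^l=-\theta S^l .$$

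Also $\sum_i\Delta_i^2\le4n^2+4n\le5n^2$. The mean minimizes the sum of squared deviations, so

$$V^{l+1}\le V^l-2\theta S^l+5n^2,\qquad V^l\le\sum_{i=1}^n(w_i^l-v^l)^2\le(2H+2)S^l .$$

Since $V^0=0$, these give $V^k\le5n^2(H+1)/\theta$. The number of workers at distance at least $H/2$ from $\bar w^k$ is then at most $4V^k/H^2\le\theta n/4$.

If $v^k-\bar w^k\ge H/2$, all the remaining workers lie below $v^k$, so $\sum_ix_i^k\ge(1-\theta/2)n$. Then $v$ decreases by at least $\theta n/2\ge1$ and by at most $2n$. With (8), this gives $|v^{k+1}-\bar w^{k+1}|\le H$. The case $v^k-\bar w^k\le-H/2$ is symmetric. In the remaining case the new distance is at most $H/2+2n+1\le H$.

This completes the induction. The lemma follows from $2H+4\le R$. ∎

**Lemma 3.** *(Order) Suppose in addition that Assumption 2 holds and $\eta T\ge R$. On $\mathcal E$, for $k\in J$ and $|t|\le A+\theta$,*

$$a_i\ge t+2\eta\ \Rightarrow\ w_i^k<u_t^k+\kappa,\qquad a_i\le t-2\eta\ \Rightarrow\ w_i^k>u_t^k-\kappa .$$

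*Proof.* By symmetry it suffices to prove the first implication. The difference $Z^l=w_i^l-u_t^l$ satisfies

$$Z^{l+1}=Z^l+(x_i^l-s_t^l)-(a_i^l-t).$$

The middle term is always at most $2$, and it is at most $0$ when $Z^l\ge0$. On every interval $I$ in the window, $\sum_{l\in I}(a_i^l-t)\ge\eta|I|-B$.

If $Z^l<0$ for some $l\in[K,k)$, sum from the last such $l$ to get $Z^k<2+B=\kappa$. Otherwise, sum from $K$ and use Lemma 2 to get $Z^k\le R-\eta T+B<\kappa$. ∎

### B. Proof of Theorem 1

Fix a coordinate and $t\in\mathcal G$. Put $\beta_1=\eta\beta/(3d)$. The gap $G^k=u_t^k-u_{t+\eta}^k$ satisfies

$$G^{k+1}=G^k+\eta-(s_{t+\eta}^k-s_t^k). \tag{9}$$

The term in parentheses is at most $2$, and it is positive only in bracketed rounds. Sum (9) over $J$ and apply Lemma 2. On $\mathcal E$, the number of bracketed rounds in $J$ is at least $\eta T/2-R\ge3\eta T/8$.

If round $k$ is bracketed but not clean, then $v^k$ lies in one of two $\mathcal F_{k-1}$-measurable intervals of length $\kappa$. By Lemma 1(a) and (5), this has conditional probability at most $2(\kappa+1)p\le3\kappa p\le\eta/8$. The number of such rounds is stochastically dominated by $\mathrm{Bin}(T,\eta/8)$. It exceeds $\eta T/4$ with probability at most $e^{-\eta T/24}\le e^{-Q/3}\le\beta_1$. Otherwise, on $\mathcal E$, at least $\eta T/8\ge Q$ rounds are clean.

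Consider a clean round in $J$. By (7) and Lemma 3, applied to both probes, $x_i^k=1$ if $a_i\ge t+3\eta$, and $x_i^k=-1$ if $a_i\le t-2\eta$. Hence

$$\#\{i:a_i\ge t+3\eta\}\le\frac{n+\sum_ix_i^k}2\le\#\{i:a_i>t-2\eta\}.$$

Whether round $k$ is clean is $\mathcal F_k$-measurable. By Lemma 1(c) with $x=1$, the mean of $\nu^k$ over the selected rounds is less than $1$ in absolute value, except with probability $2\beta_1$. Moreover $|g^k|/2\le q$. Since the bounds are integers, rounding yields

$$\#\{i:a_i\ge t+3\eta\}-q\le\hat N(t)\le\#\{i:a_i>t-2\eta\}+q. \tag{10}$$

There are at most $d/\eta$ pairs of a coordinate and a grid point. So (10) holds for all of them, except with probability $\beta+\beta_0$.

If $\hat N(t)\ge r$, the upper bound in (10) gives $t<a_{(r-q)}+2\eta$. The grid point in $(a_{(r+q)}-4\eta,\ a_{(r+q)}-3\eta]$ has $\hat N(t)\ge r$ by the lower bound. Together these prove the theorem. ∎

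### C. Proof of Theorem 2

Call round $k$ *narrow* for $t$ if $G^k<2\kappa$. We first show that narrow rounds are rare.

For $k\ge1$, the gap $G^k$ is $\mathcal F_{k-1}$-measurable. If $p(G^k+1)\le\eta/8$, round $k$ is bracketed with conditional probability at most $\eta/8$. Then (9) gives

$$\mathbb E[e^{-G^{k+1}/2}\mid\mathcal F_{k-1}]\le e^{-G^k/2}e^{-\eta/2}(1+\eta/4)\le e^{-\eta/4}e^{-G^k/2}.$$

Otherwise $G^{k+1}\ge\eta/(8p)-3=3\eta D/32-3$. Therefore

$$\mathbb Ee^{-G^{k+1}/2}\le e^{-\eta/4}\,\mathbb Ee^{-G^k/2}+e^{3/2-3\eta D/64}.$$

We have $G^1=\eta$ and $1-e^{-\eta/4}\ge\eta/5$, and every $k\in J$ satisfies $k-1\ge D$. Iterating gives $\mathbb Ee^{-G^k/2}\le(24/\eta)e^{-3\eta D/64}$ on $J$. Since $\kappa\le\eta D/32$, Markov's inequality yields

$$\mathbb P[G^k<2\kappa]\le(24/\eta)\,e^{-\eta D/64}.$$

Apply Markov's inequality again, now to the number of narrow rounds. The probability that some coordinate and some $t\in\mathcal G$ have more than $\tau T/(16n)$ narrow rounds in $J$ is at most

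$$\frac{384\,dn}{\tau\eta^2}e^{-\eta D/64}\le\frac{dn^2}{\tau}e^{-\eta D/64}\le\beta .$$

Let $\chi_t^k$ be the indicator of $v^k<u_{t+\eta}^k+\kappa$. By Lemma 1(c) with $x=\tau/8$ and $N=T$, we have $|\sum_{k\in J}\chi_t^k\nu^k|\le\tau T/8$ for all coordinates and all $t\in\mathcal G$, except with probability $\beta$. From now on assume these two good events, the event $\mathcal E$, and the conclusion of Theorem 1.

Define the observable quantity

$$P_{t,r}^k=(1-\chi_t^k)\,r+\chi_t^k\,(z^k+n-r).$$

Say that $t$ *cuts at* $r$ if $r$ entries are at least $t+3\eta$ and all the others are at most $t-2\eta$. In that case Lemma 3 has two consequences. If $\chi_t^k=0$, the top $r$ workers all have sign $+1$. If $\chi_t^k=1$ and the round is not narrow, then $v^k<u_t^k-\kappa$, so all the other workers have sign $-1$. Thus $P_{t,r}^k$ equals the sign sum of the top $r$ workers plus $\chi_t^k\nu^k$. Narrow rounds add an error of at most $2n$ each.

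Now let $a_i$ be isolated and have rank $r$. Since $|\hat a_r-a_i|<3\eta$, the grid point $t=\hat a_r-6\eta$ cuts at $r$, and $t'=\hat a_r+5\eta$ cuts at $r-1$. Set

$$\tilde a_r=\frac1T\Big[\sum_{k\in J}\big(P_{t,r}^k-P_{t',r-1}^k\big)-\big(v^{K+2T}-v^{K+T}\big)\Big].$$

The sum differs from $\sum_{k\in J}x_i^k$ by at most $\tau T/4$ from noise and $\tau T/4$ from narrow rounds. By (3),

$$\sum_{k\in J}a_i^k=\sum_{k\in J}x_i^k-\big(w_i^{K+2T}-w_i^{K+T}\big).$$

By Lemma 2, replacing $w_i$ by $v$ here costs at most $2R\le\tau T/4$. The total error is below $\tau$. ∎

### D. Proof of Proposition 1

A local model moves by at most $2\alpha\lambda$ per round in each coordinate. On $\mathcal E$, Lemma 2 therefore gives $\|\omega_i^k-\omega_0^K\|_\infty\le\alpha\lambda(R+4T)$ throughout the window. So $a_i^k-a_i$ is the scaled gradient noise $\zeta^k$ plus a term of size at most $\eta/2$. This settles the case $\varsigma=0$.

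For $\varsigma>0$, fix a starting round $l$ and a sign. The process

$$\exp\Big(\frac\eta{\varsigma^2}\sum_{j=l}^k\big(\pm\zeta^j-\eta/2\big)\Big)$$

is a nonnegative supermartingale in $k$. By the maximal inequality, the inner sum ever exceeds $B$ with probability at most $e^{-\eta B/\varsigma^2}$. A union bound over the $4ndT$ choices of sign, start, worker and coordinate finishes the proof. ∎

### E. Proof of Theorem 3

*One round.* Compare two inputs to the randomizers that differ at a single worker, where they equal $x$ and $x'$. Reveal which of the other workers answer at random, and let $N\sim\mathrm{Bin}(n-1,\gamma)$ be their number. It remains to compare the laws of the histogram $(H_{-1},H_0,H_1)$ of those $N$ answers and the distinguished one.

Relative to $N+1$ uniform answers, its density under input $x$ is

$$\gamma+\frac{3(1-\gamma)H_x}{N+1}\ \ge\ \gamma .$$

Under the uniform law, $\mathbb E(H_x-H_{x'})^2=2(N+1)/3$. So the $\chi^2$ divergence between the two laws is at most $6/(\gamma(N+1))$. Since $\mathbb E[1/(N+1)]\le1/(\gamma n)$, the Kullback–Leibler divergence between the two sums is at most $6/(\gamma^2n)$.

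*Many rounds.* Compare two populations that differ in a single entry, which equals $t$ in one and $t'=t+6\eta$ in the other. Given the past broadcasts, the inputs in round $k$ differ only if $s_t^k\ne s_{t'}^k$.

Let $G^k=u_t^k-u_{t'}^k$. It starts at $0$ and satisfies (9) with $6\eta$ in place of $\eta$. It increases whenever $G^k\le0$ and never drops by more than $2$, so $G^k\ge-2$. This has two consequences. First, $\sum_{k<M}(s_{t'}^k-s_t^k)\le6\eta M+2$. Second, a negative term in this sum requires $k\ge1$ and $v^k\in[u_t^k,u_t^k+2]$. By Lemma 1(a), that has probability at most $3p\le4\eta$. Negative terms are at least $-2$, so

$$\mathbb E\sum_{k<M}|s_{t'}^k-s_t^k|\le6\eta M+2+4\cdot4\eta M .$$

By the chain rule, the divergence between the two transcripts, in either direction, is at most

$$\Gamma=\frac{6(22\eta M+2)}{\gamma^2n}.$$

*Hypotheses.* In the base population, worker $i\le m$ has all entries equal to $-1/4+6\eta(i-1)$. All other workers have all entries equal to $-1/4$. Form $md$ hypotheses, each of which raises one entry of one worker $i\le m$ by $6\eta$. All entries remain in $[-1/4,1/4]$.

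Each hypothesis changes one position of one sorted list by $6\eta$, and different hypotheses change different positions. Hence $\eta$-recovery identifies the hypothesis. Each transcript law has divergence at most $\Gamma$ from the base law. Since $m\ge8$, Fano's inequality gives

$$\Gamma\ge\tfrac23\ln(md)-\ln2\ge\tfrac13\ln(md).$$

This is the first bound. For the second, compare the base population with one hypothesis. They agree on all workers but one, and their transcripts must have total variation distance at least $1/3$. Pinsker's inequality gives $\Gamma\ge2/9$. ∎

### F. Proof of Theorem 4

*Two populations.* As in [17], for $1\le i\le m$ take

$$a_i=\tfrac14\cos\frac{2\pi i}m,\qquad a_i'=\tfrac14\cos\frac{(2i+1)\pi}m ,$$

and set the other $n-m$ entries to $0$. The first $m$ entries are the roots, with multiplicity, of $T_m(4x)-1$ and $T_m(4x)+1$, where $T_m$ is the Chebyshev polynomial. So the elementary symmetric polynomials satisfy $e_l(a)=e_l(a')$ for $l\ne m$, and $|e_m(a)-e_m(a')|=4\cdot8^{-m}$. Both populations sum to $0$.

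Because $4\mid m$, the value $\frac14\sin(\pi/m)$ occurs in $a'$. Its distance from every entry of $a$ is at least

$$\tfrac14\sin(\pi/m)\big(2\cos(\pi/m)-1\big)\ge\frac1{4m}\ge6\eta .$$

Thus $\eta$-recovery distinguishes the populations, and their transcripts must have total variation distance at least $1/3$.

*Dynamics.* As long as no clipping occurs, $c_i^k=\mu_k+\vartheta_ka_i$, where $\mu_0=\vartheta_0=0$ and

$$\mu_{k+1}=\frac{n\mu_k-z^k}{n+1},\qquad\vartheta_{k+1}=\frac{n\vartheta_k+1}{n+1}\in[0,1].$$

The same recursions hold for $a'$. If $|\mu_k|\le1/2$, then $|c_i^k|\le3/4$, so round $k$ has no clipping and $z^k$ has conditional mean $n\mu_k$. By Hoeffding's inequality, $|\mu_{k+1}|\le1/2$ except with probability $2e^{-n/32}$.

*One round.* Suppose $|\mu_k|\le1/2$. Take as reference law independent signs with mean $\mu_k$, and put

$$\psi_i=\frac{x_i-\mu_k}{\sqrt{1-\mu_k^2}},\qquad\rho=\frac{\vartheta_k}{\sqrt{1-\mu_k^2}}\le\frac2{\sqrt3}.$$

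The true signs have density $\prod_i(1+\rho a_i\psi_i)$. A uniformly random permutation of the signs does not change the law of $z^k$. It turns this density into

$$\sum_{l=0}^n\rho^l\,e_l(a)\,e_l(\psi)\Big/\binom nl .$$

Only the term $l=m$ differs between $a$ and $a'$. Under the reference law, products of distinct $\psi_i$ are orthonormal, so $\mathbb E\,e_m(\psi)^2=\binom nm$. By the Cauchy–Schwarz inequality, the two laws of $z^k$ have total variation distance at most

$$2(\rho/8)^m\binom nm^{-1/2}\le\binom nm^{-1/2}.$$

*Coupling.* Couple the two runs maximally, one round at a time, until the sums differ or $|\mu_k|>1/2$. This bounds the total variation distance between the transcripts by $M\big[\binom nm^{-1/2}+2e^{-n/32}\big]$. That quantity must be at least $1/3$. ∎
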